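# A DOUBLY EXPONENTIAL LOWER BOUND FOR ITERATIVE FITTING IN CROSS-ENTROPY MINIMIZATION WITH A MAXIMUM-ENTROPY PRIOR

Claude

*Autonomous unpublished manuscript*

Malvestuto computes the minimum cross-entropy extension of a distribution set $P$, relative to the maximum-entropy extension of a distribution set $Q$, by running iterative proportional fitting first on $Q$ and then on $P$. We determine how long the first run has to be in the worst case. Suppose that all given probabilities are multiples of $1/N$ and that every variable has at most $N$ values. For every fixed cyclic scheme of $Q$, with $P$ consisting of one-variable marginals, $2^{2^{\Theta(N)}}$ first-stage cycles are necessary and sufficient for the result to settle within a fixed distance of the solution. From the second cycle until a doubly exponential time, the result can be almost disjoint from the solution, however long the second run is. For an acyclic scheme one suitably ordered cycle suffices. For three variables the lower bound holds even when no zeros are forced beyond those displayed in the data. It also holds for $O(N)$ binary variables on a junction tree with nodes of bounded size, when the first run is stopped at a marginal error of at most $N^{-2}$.

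*Keywords:* cross-entropy, iterative proportional fitting, acyclic hypergraph, junction tree, lower bound

*Classification:* 62H17, 68Q25, 90C25

## 1. INTRODUCTION

A prior distribution is often known only through some of its marginals, and has to be reconstructed before it can be adjusted to new data. Malvestuto [15] studied the resulting problem:

> Two sets $P$ and $Q$ of marginal distributions are given. Let $q$ be the maximum-entropy (ME) extension of $Q$. Assuming that $q$ dominates some extension of $P$, find the extension $p$ of $P$ of minimum cross-entropy (MCE) with respect to $q$.

His Algorithm 9 has two stages. The first applies the Iterative Proportional Fitting Procedure (IPFP) [7] to $Q$, starting from the uniform distribution. The second applies the IPFP to $P$, starting from the result of the first. His Algorithm 10 does the same locally, at the nodes of a tree. With his tree-representations, the cost of one cycle is governed by the number of nodes and the sizes of their state spaces. The number of cycles is not estimated in [15], where both stages run until convergence.

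In practice the first stage is stopped after some number $t$ of cycles, and we ask how large $t$ must be. We call $N$ the *size* of an instance if all its probabilities are multiples of $1/N$, as for the tables of a sample of $N$ individuals, and every variable has at most $N$ values. In the following lower bounds, $P$ consists of one-variable marginals, $\varepsilon>0$ is fixed, $N$ is large, and $c>0$ does not depend on $N$.

(*Three variables*) — Let $Q$ consist of the three two-way tables of three variables. There are instances on which every result obtained with $1\le t\le 2^{2^{cN}}$ is at total variation distance at least $1-\varepsilon$ from $p$. In these instances $q$ and $p$ vanish only where a zero entry of the data makes them vanish (Theorem 4.2).

(*Cyclic schemes*) — For every fixed cyclic scheme of $Q$, there are instances with the same error for $2\le t\le 2^{2^{cN}}$ (Theorem 4.4).

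(*Small nodes*) — The same error occurs with $O(N)$ binary variables and a junction tree with nodes of bounded size, for every $t\le 2^{2^{cN}}$ at which the first stage fits $Q$ to within $N^{-2}$ (Theorem 4.5).

We also prove that, for any fixed schemes of $P$ and $Q$, $2^{2^{O(N)}}$ cycles of the first stage and $2^{O(N)}$ cycles of the second give error at most $\varepsilon$ (Theorem 5.4). Thus the first two bounds are sharp up to the constant $c$. They are bounds for the two-stage procedure, and we do not claim that every algorithm for the problem is slow.

*Related Work.* The IPFP converges [5], and Gietl and Reffel [9] studied the continuity of its limit. For two-way tables, iteration bounds were given by He [12] and a sharp $O(1/t)$ rate by Wang [18]. For multiway tables, marginal error $\eta$ is reached in a number of steps polynomial in $1/\eta$; see [14] and Lemma 2.3 below.

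The closest lower bounds that we know are those of Straszak and Vishnoi [17] and of Franks and Reichenbach [8]. The latter construct three-way arrays whose approximate scalings need exponentially large logarithmic factors. This gives a singly exponential lower bound, at exponentially small accuracy, for methods with bounded steps. Our bound is doubly exponential and holds at constant error, even if the data are written in unary.

Several ingredients are known. Exponentially unbalanced linear dependences among $0/1$ vectors appear in Alon and Vu [1], in a construction of Kravtsov used in [8], and in the universality theorem of De Loera and Onn [6]. We obtain ours from the mapping telescope of the degree-two map of the circle (see [11]). The auxiliary states in Subsection 4.2 are a variant of the classical $2\times2\times2$ table with no positive maximum likelihood estimate [10], and the reduction to minimal cyclic hypergraphs is used as in [2]. The new point is the interaction of the two stages. In the first, one probability decreases only polynomially in $t$. The second responds to an exponentially small power of that probability.

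Section 2 collects the facts that we need about the IPFP. Section 3 constructs two relations, from which Section 4 derives the lower bounds. Section 5 proves the upper bound, and Section 6 lists two open questions.

## 2. DISTRIBUTIONS AND FITTING

This section fixes notation, largely as in [15]. Let $X$ be a finite set of discrete variables with state space $\Omega$. For a real function $f$ on $\Omega$, we write $f[A]$ for its marginal on $A\subseteq X$, $\operatorname{supp} f$ for its support and $\|f\|=\sum_x|f(x)|$. The total variation distance is $d(f,g)=\|f-g\|/2$. Entropy and cross-entropy are denoted by $\mathcal H(f)$ and $\mathcal D(f:g)$, with natural logarithms. Pinsker's inequality states that $\mathcal D(f:g)\ge\|f-g\|^2/2$.

### 2.1. Extensions

A *probabilistic database* (*pdb*) with *scheme* $\mathbf A$, a hypergraph on $X$, is a set $P=\{p_A:A\in\mathbf A\}$ of distributions. An *extension* of $P$ is a distribution $e$ with $e[A]=p_A$ for all $A$. Every extension vanishes outside the *join*

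$$J(P)=\{x\in\Omega: p_A(x_A)>0\text{ for all }A\in\mathbf A\}.$$

If a distribution $f$ dominates some extension of $P$, the *$f$-MCE extension* is the unique extension that minimizes $\mathcal D(\cdot:f)$. For uniform $f$ it is the ME extension.

**Fact 2.1.** (Csiszár [5]) If $p$ is the $f$-MCE extension of $P$, then $\mathcal D(e:f)\ge\mathcal D(e:p)+\mathcal D(p:f)$ for every extension $e$. In particular, $p$ dominates every extension dominated by $f$.

### 2.2. The IPFP

A *fit* of $f$ to $p_A$ multiplies each positive $f(x)$ by $p_A(x_A)/f[A](x_A)$. The result is denoted by $f\triangleright p_A$. The next fact follows by substitution.

**Fact 2.2.** If $f$ dominates an extension $e$ of $P$, then so does $f\triangleright p_A$, and

$$\mathcal D(e:f)-\mathcal D(e:f\triangleright p_A)=\mathcal D(p_A:f[A]),\qquad \|f\triangleright p_A-f\|=\|p_A-f[A]\|.$$

We call the last number the *length* of the fit. A *cycle* fits every member of $P$ once. The order is arbitrary and may change from cycle to cycle. From the end of the first cycle onward, the support is $\operatorname{supp}f\cap J(P)$. The *residual* of $f$ is $\rho_P(f)=\sum_A\|f[A]-p_A\|$.

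**Lemma 2.3.** Let $P$ have $s$ members, let $f_0$ dominate an extension $e$, and let $f_t$ be the result of $t$ cycles. Put $\Delta_t=\mathcal D(e:f_t)$, and let $\sigma_t$ be the total length of the fits from $f_t$ to $f_{t+1}$. Then

$$\sigma_t^2\le 2s(\Delta_t-\Delta_{t+1}).$$

Moreover, for $\eta>0$, one has $\rho_P(f_t)\le\eta$ for some $t$ with $1\le t\le 1+2s^3\Delta_0/\eta^2$.

*Proof.* The inequality follows from Fact 2.2 and the inequalities of Pinsker and Cauchy–Schwarz. Every marginal is exact at some moment of a cycle, so $\rho_P(f_{t+1})\le s\sigma_t$. Hence a cycle that ends with residual greater than $\eta$ lowers $\Delta_t$ by more than $\eta^2/(2s^3)$. □

### 2.3. The two-stage procedure

An *instance* is a pair $(P,Q)$ of pdb's, with schemes $\mathbf A$ and $\mathbf B$, such that $Q$ has an extension and its ME extension $q$ dominates an extension of $P$. Its *solution* $p$ is the $q$-MCE extension of $P$. The instance is *regular* if

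$$\operatorname{supp}q=J(Q)\quad\text{and}\quad\operatorname{supp}p=J(Q)\cap J(P).$$

Let $q_t$, $t\ge1$, be the result of $t$ cycles for $Q$ from the uniform distribution. A *$t$-output* is a distribution obtained from $q_t$ by finitely many fits to members of $P$, or a limit of such distributions. In particular, the $q_t$-MCE extension of $P$ is a $t$-output. The tree-implementation in Algorithm 9 of [15] represents exactly these iterates, whichever acyclic cover is used.

## 3. TWO RELATIONS

In this section we construct a relation with $O(m)$ states whose two-variable marginals leave a single, exponentially unbalanced, degree of freedom. From it we derive a relation with the same property for one-variable marginals.

### 3.1. The telescope

Let $m\ge1$. Consider the graph with vertices $y_{i,j}$, where $0\le i\le m$ and $j\in\mathbb Z_3$. Its undirected arcs are the *ring arcs* $y_{i,j}y_{i,j+1}$ and the *spokes* $y_{i-1,j}y_{i,2j}$. The following directed cycles are called *faces*:

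$$F_0=(y_{0,2},y_{0,1},y_{0,0}),\qquad F_\infty=(y_{m,0},y_{m,1},y_{m,2}),$$

$$F_{i,j}=(y_{i-1,j},\,y_{i-1,j+1},\,y_{i,2j+2},\,y_{i,2j+1},\,y_{i,2j})\qquad(1\le i\le m,\ j\in\mathbb Z_3).$$

The *weights* of $F_0$, $F_{i,j}$ and $F_\infty$ are $1$, $2^{i-1}$ and $2^m$.

A *flag* is a triple $(F,E,y)$, where $F$ is a face, $E$ is an arc of $F$ and $y$ is an endpoint of $E$. It is *positive* if $F$ traverses $E$ away from $y$, and *negative* otherwise. There are $15m+6$ flags of each sign. Let $R_m$ be the set of flags, viewed as a relation over three variables $a,b,c$.

Let $v(x)$ be the weight of the face of $x$, taken with the sign of $x$. The positive and negative parts $v^+$ and $v^-$ both have sum

$$M_m=3+15(2^m-1)+3\cdot2^m=18\cdot2^m-12.$$

A *line* of a relation over $abc$ is a nonempty set of its states obtained by fixing two coordinates. Choose a positive flag $z$ of $F_0$.

**Lemma 3.1.**

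(i) $R_m$ is the join of its two-variable projections, and every line contains flags of both signs.

(ii) The functions on $R_m$ with sum zero on every line are the multiples of $v$.

(iii) For $i=1,2,3$, exactly one flag $z_i$ differs from $z$ in the $i$-th coordinate only. Every line through one of $z,z_1,z_2,z_3$ consists of a flag with $v=1$ and a flag with $v=-1$.

*Proof.* Membership in $R_m$ is defined by conditions on $(F,E)$ and $(E,y)$, which gives the statement on joins.

A line with $(F,E)$ or $(F,y)$ fixed consists of two flags of opposite signs. Going around a face, we see that a function has sum zero on these lines if and only if it equals the sign of the flag times a number $w(F)$.

A line with $(E,y)$ fixed contains one flag for each face through $E$, with sign determined by the direction of traversal. A spoke is traversed in opposite directions by $F_{i,j-1}$ and $F_{i,j}$. An arc of ring $0$ is traversed in opposite directions by $F_0$ and one face $F_{1,j}$. An arc of ring $i\ge1$ is traversed in one direction by two of the faces $F_{i,j}$, and in the other by one face $F_{i+1,j}$, or by $F_\infty$ if $i=m$.

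Hence these lines contain both signs. Their equations say that $w(F_{i,j})=w_i$ is independent of $j$, and that $w_1=w(F_0)$, $w_{i+1}=2w_i$ and $w(F_\infty)=2w_m$. This proves (i) and (ii).

The lines through $z$ have two elements each. The flags $z,z_1,z_2,z_3$ have faces of weight $1$ and arcs in ring $0$, so the description of the lines also gives (iii). □

### 3.2. The relation of lines

Fix $\delta\in(0,1/2)$. For large $N$ put

$$n=\lfloor\delta N/200\rfloor,\qquad M=M_n,\qquad T=2^{2^{n/2}},\qquad c=\delta/500 .$$

Asymptotic notation in Sections 3 and 4 refers to $N\to\infty$ with $\delta$ fixed. For large $N$ we have $T\ge2^{2^{cN}}$. Moreover, $N^k\log T=o(M)$ for every fixed $k$.

Replace each flag $(F,E,y)$ of $R_n$ by the triple $((F,E),(E,y),(F,y))$ of its lines, and let $G$ be the resulting relation over $abc$. We carry over to $G$ the function $v$, the state $z$ and the partition into positive and negative states $G^+$ and $G^-$.

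**Lemma 3.2.** Distinct states of $G$ agree in at most one coordinate, and $G$ is the join of its two-variable projections. The functions on $G$ whose one-variable marginals vanish are the multiples of $v$.

*Proof.* Any two lines of a flag determine it. If every pair of coordinates of $((F,E),(E',y),(F',y'))$ occurs in $G$, then $E=E'$, $y=y'$ and $F=F'$, and $(F,E,y)$ is a flag. Finally, the one-variable marginals on $G$ are the line sums on $R_n$, so Lemma 3.1 (ii) applies. □

We now define the pdb $P$. Give each $x\in G^-$ the count $\lfloor(1-\delta)Nv^-(x)/M\rfloor+1$. These counts have sum at most $(1-\delta)N+15n+6\le N$. Increase one of them to make the sum $N$, and divide by $N$. Call the resulting distribution $p_0$, and let $P$ consist of its one-variable marginals. By Lemma 3.1 (i), every value occurring in $G$ has positive probability.

By Lemma 3.2, the extensions of $P$ supported in $G$ are the nonnegative functions of the form

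$$p_\theta=p_0+\theta v/M .$$

They satisfy $p_\theta(G^+)=\theta$ and $p_\theta(z)=\theta/M$. The extension $p_*=p_{1-\delta}$ is positive on all of $G$.

On $G\setminus\{z\}$, all our priors will equal

$$h(x)=\lceil(1-\delta)Np_*(x)\rceil/N .$$

Thus $h\ge(1-\delta)p_*$ and $h\ge1/N$. The mass left for other states is at least $(\delta N-30n-12)/N$, which exceeds $(90n+18)/N$.

For a distribution $f$ on a state space containing $G$, put

$$\Gamma(f)=\sum_{x\in G\setminus\{z\}}p_*(x)\log\frac{p_*(x)}{f(x)} .$$

Since $\log(1/(1-\delta))\le2\delta$,

$$f\ge(1-\delta)h\ \text{ on } G\setminus\{z\}\quad\Longrightarrow\quad\Gamma(f)\le4\delta. \tag{1}$$

The next lemma shows that the second stage in effect compares $\log(1/f(z))$ with $M$.

**Lemma 3.3.** Let $f$ be a distribution that is positive on $G$.

(i) Suppose that $\operatorname{supp}f\cap J(P)=G$ and $f\ge1/N$ on $G^-$. Then the $f$-MCE extension of $P$ gives $G^+$ probability at most $2M\log N/\log(1/f(z))$.

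(ii) Put $\gamma=\Gamma(f)+M^{-1}\log(1/f(z))$. If $r$ is obtained from $f$ by fits to members of $P$, or is a limit of such distributions, then

$$r(G^+)\ge1-\delta-\sqrt{\gamma/2}.$$

*Proof.* (i) The $f$-MCE extension is some $p_\theta$. Since $|G|\le N$,

$$\log N\ge\mathcal D(p_0:f)\ge\mathcal D(p_\theta:f)\ge\frac{\theta}{M}\log\frac1{f(z)}-\log N .$$

(ii) As $p_*(z)\le1/M$, we have $\mathcal D(p_*:f)\le\gamma$. Since $p_*$ is an extension of $P$, no fit increases $\mathcal D(p_*:\cdot)$, by Fact 2.2. Pinsker's inequality gives $d(p_*,r)\le\sqrt{\gamma/2}$, and this passes to limits. Finally, $p_*(G^+)=1-\delta$. □

The proof of (ii) uses nothing about $P$ except that $p_*$ extends it. It therefore remains valid when the states of $G$ are encoded by other variables.

## 4. THE LOWER BOUND

We begin with three variables, and then turn to arbitrary cyclic schemes and to binary variables. Throughout this section, $\mathbf A$ consists of the singletons of $X$.

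### 4.1. Three variables

Let $\mathbf B=\{ab,bc,ac\}$ and $1\le m\le2n$. Take $R_m$ and $G$ on disjoint value sets, and then identify the three values of $z\in R_m$ with those of $z\in G$. Add a state $x^\circ$ with three new values, and put

$$W=R_m\cup G\cup\{x^\circ\}.$$

No value private to $R_m$ occurs together with a value private to $G$, and two shared values always form a pair of $z$. By Lemmas 3.1 and 3.2, $W$ is therefore the join of its two-variable projections. The lines of $R_m$ are lines of $W$, and every state of $W\setminus R_m$ is alone on each of its lines.

Define counts on $R_m$ by

$$\kappa(x)=\begin{cases}0&\text{if }v(x)=1,\\ 2&\text{if }v(x)>1,\\ 1&\text{if }v(x)<0.\end{cases}$$

Their sum is at most $3(15m+6)\le90n+18$. Let $\bar q$ equal $\kappa/N$ on $R_m$ and $h$ on $G\setminus\{z\}$, and give the remaining positive mass to $x^\circ$. Let $Q$ consist of the two-variable marginals of $\bar q$.

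Every line has positive mass, so $J(Q)=W$, and every variable has at most $N$ values. Also, $W\cap J(P)=G$.

**Lemma 4.1.** The ME extension $q$ of $Q$ and all iterates $q_t$, $t\ge1$, have support $W$ and equal $h$ on $G\setminus\{z\}$. Moreover,

$$6^{-2^m}\le Nq(z)\le2^{2-2^m},\qquad q_t(z)\ge\frac1{N(N^6+3t)} .$$

*Proof.* By Lemma 3.1 (ii), the extensions of $Q$ equal $\bar q$ outside $R_m$ and $(\kappa+\lambda v)/N$ on $R_m$, where $0\le\lambda\le2^{-m}$. By Fact 2.1, $q$ corresponds to an interior value, which is $\lambda=Nq(z)$. There are $18$ flags with $v=1$. Setting the derivative of the entropy to zero gives

$$\lambda^{18}\prod_{v(x)>1}(2+\lambda v(x))^{v(x)}=\prod_{v(x)<0}(1-\lambda|v(x)|)^{|v(x)|}.$$

Hence $\lambda^{18}2^{M_m-18}\le1$, which yields $\lambda\le2^{2-2^m}$. If $\lambda\le2^{-m-1}$, the same equation gives $\lambda^{18}3^{M_m}\ge2^{-M_m}$, so $\lambda\ge6^{-2^m}$. If $\lambda>2^{-m-1}$, this lower bound is immediate.

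The iterate $q_t$ has support $J(Q)=W$, and the marginal fitted last is exact. Thus $q_t=h$ on $G\setminus\{z\}$.

For a distribution $f$ with support $W$, put

$$\beta(f)=\max_{1\le i\le 3}f(z_i)/f(z).$$

We claim that a fit increases $\beta$ by at most $1$. By Lemma 3.1 (iii), every line through one of $z,z_1,z_2,z_3$ has prescribed mass $1/N$. Let $f'$ result from fitting the table that omits the $i$-th variable. Then $\{z,z_i\}$ is one of the fitted lines, so $f'(z_i)/f'(z)=f(z_i)/f(z)$. For every $j$,

$$f'(z_j)\le 1/N=f'(z)+f'(z_i).$$

Dividing by $f'(z)$ proves the claim.

Each fit multiplies the probability of a state of $W$ by at least $1/N$, and $|\Omega|\le N^3$. So $q_1(z)\ge N^{-6}$, and consequently $\beta(q_t)\le N^6+3(t-1)$. The line through $z$ that was fitted last gives $1/N\le(1+\beta(q_t))q_t(z)$. □

**Theorem 4.2.** Let $\mathbf A=\{a,b,c\}$ and $\mathbf B=\{ab,bc,ac\}$. For every $\varepsilon\in(0,1)$ there is a constant $c>0$ such that, for all large $N$, some regular instance of size $N$ satisfies

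$$d(r,p)\ge1-\varepsilon\quad\text{for every $t$-output $r$ with }1\le t\le2^{2^{cN}}.$$

*Proof.* Choose $\delta$ with $2\delta+\sqrt{5\delta/2}\le\varepsilon$, and take the construction above with $m=2n$. By Lemma 4.1, $q$ has support $W$ and hence dominates $p_*$. So the solution $p$ exists, and $\operatorname{supp}p=G$ by Fact 2.1. The instance is thus regular.

By Lemmas 3.3 (i) and 4.1,

$$p(G^+)\le\frac{2M\log N}{(4^n-2)\log2}=o(1).$$

For $1\le t\le T$, Lemma 4.1 and (1) give $\Gamma(q_t)\le4\delta$ and $\log(1/q_t(z))=o(M)$, uniformly in $t$. For large $N$, Lemma 3.3 (ii) therefore applies with $\gamma\le5\delta$, and

$$d(r,p)\ge r(G^+)-p(G^+)\ge1-2\delta-\sqrt{5\delta/2}.\qquad\square$$

The only acyclic cover of $\mathbf B$ is the trivial one, so the theorem applies to Algorithm 10 of [15] as well. Small residuals do not reveal the error. By Lemma 2.3, for large $N$ every first-stage tolerance $\eta\ge2^{-2^{cN}/3}$ is reached within the range of $t$ in the theorem, while the second stage can fit $P$ arbitrarily well.

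One might try to correct the procedure by setting very small prior probabilities to zero. The following corollary shows that such probabilities can also be essential.

**Corollary 4.3.** For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $N$, there are two regular instances of size $N$, with the schemes of Theorem 4.2 and the same $P$ (up to values of probability zero), such that:

(i) their ME priors agree on $J(P)$ except at one state, where both are positive and less than $2^{-2^{cN}}$;

(ii) their solutions are at distance at least $1-\varepsilon$.

*Proof.* Choose $\delta$ as before, and take $m=2n$ and $m=\lfloor n/2\rfloor$. Regularity follows as above, and (i) follows from Lemma 4.1. The first solution gives $G^+$ probability $o(1)$. For the second prior $q$ we have $\log(1/q(z))\le\log N+2^{n/2}\log6=o(M)$. By (1) and Lemma 3.3 (ii) with $f=q$, the second solution gives $G^+$ probability at least $1-\delta-\sqrt{5\delta/2}$. □

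Thus no method can approximate both solutions with error less than $(1-\varepsilon)/2$ if it sees only $P$ and the first $\lfloor 2^{cN}\rfloor$ binary places of the prior on $J(P)$.

### 4.2. The general cyclic case

We use a standard form of the characterization of acyclic hypergraphs [3, 4]; see also [2]. If $\mathbf B$ is cyclic, there is a set $Y=\{a_1,\dots,a_k\}$, $k\ge3$, such that the maximal sets among the intersections $B\cap Y$, $B\in\mathbf B$, are either

- the pairs $a_1a_2,\dots,a_{k-1}a_k,a_ka_1$ (the *cycle case*), or
- all $(k-1)$-element subsets of $Y$ (the *simplex case*).

**Theorem 4.4.** Let $\mathbf B$ be a cyclic hypergraph on $X$, and let $\mathbf A$ consist of the singletons of $X$. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $N$, some instance of size $N$ satisfies

$$d(r,p)\ge1-\varepsilon\quad\text{for every $t$-output $r$ with }2\le t\le2^{2^{cN}}.$$

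*Proof.* Let $s=|\mathbf B|$, and choose $\delta$ with $\delta+\sqrt{5s\delta/2}\le\varepsilon$. The variables outside $Y$ are held constant. Encode a triple $(x_1,x_2,x_3)$ as the state $(x_1,x_2,x_3,\dots,x_3)$ of $Y$. Apply this to $G$ and to a triple $x^\circ$ of new values.

Let $\ast$ be another new value. In the cycle case, let $z_1,z_2,z_3$ encode the triples obtained by replacing one coordinate of $z$ by $\ast$. In the simplex case, obtain $z_1,\dots,z_k$ by replacing one coordinate of the encoded $z$ by $\ast$. Let $W$ consist of $G$, $x^\circ$ and the states $z_i$.

Let $q$ equal $h$ on $G\setminus\{z\}$, $0$ at $z$ and $1/N$ at each $z_i$, with the remaining mass at $x^\circ$. Put $Q=\{q[B]:B\in\mathbf B\}$, and let $P$ consist of the one-variable marginals of the encoded $p_0$. We show that

(i) $J(Q)=W$, the only extension of $Q$ is $q$, and the solution is $p_0$;

(ii) $\log(1/q_t(z))=o(M)$, uniformly for $1\le t\le T$;

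(iii) $\Gamma(q_t)\le4s\delta$ for $t\ge2$ and large $N$.

Since $p_0(G^+)=0$, the theorem then follows from Lemma 3.3 (ii).

*Proof of (i).* On each edge of $\mathbf B$, the state $z$ agrees with some $z_i$. Hence $W\subseteq J(Q)$.

Conversely, let $x\in J(Q)$, and consider first the simplex case. For each $j$, some state of $W$ agrees with $x$ outside coordinate $j$. If $x_i=\ast$, this state is $z_i$ for every $j\ne i$, and so $x=z_i$ because $k\ge3$. If $x$ contains no $\ast$, all these states can be taken in $G\cup\{x^\circ\}$, by replacing $z_j$ with $z$. Then $x_3=\dots=x_k$, and Lemma 3.2 gives $x\in G\cup\{x^\circ\}$. In the cycle case the edges force $x_3=\dots=x_k$, and the argument for $k=3$ applies to $(x_1,x_2,x_3)$.

Let $B_0$ be an edge containing $a_1$ and $a_2$. Each state of $(G\setminus\{z\})\cup\{x^\circ\}$ is determined within $W$ by its restriction to $B_0$. Each $z_i$ is determined by its restriction to any edge containing $a_i$. So every extension of $Q$ equals $q$ on $W\setminus\{z\}$, and hence everywhere. An extension of $P$ dominated by $q$ is some $p_\theta$ with $p_\theta(z)=0$, that is, $p_0$.

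*Proof of (ii).* Use the notation of Lemma 2.3 for the pdb $Q$, with $e=q$. Let $t\ge1$. During the cycle from $q_t$ to $q_{t+1}$, each $x\in W\setminus\{z\}$ has probability exactly $q(x)$ after some fit. Therefore

$$\log\frac{q(x)}{q_t(x)}\le\sum_{B\in\mathbf B}\log^+\frac{q[B](x_B)}{f_B(x_B)},$$

where $f_B$ is the current marginal on $B$ just before $B$ is fitted, and $\log^+=\max(\log,0)$. Average this inequality with respect to $q$, and use $\log^+y\le\log y+(1/y-1)^+$. By Fact 2.2,

$$\Delta_t\le\sum_B\Big(\mathcal D(q[B]:f_B)+\tfrac12\|f_B-q[B]\|\Big)=\Delta_t-\Delta_{t+1}+\sigma_t/2 .$$

So $\Delta_{t+1}\le\sigma_t/2$, and Lemma 2.3 gives

$$\Delta_t\ge\Delta_{t+1}+(2/s)\Delta_{t+1}^2 .$$

Put $L=\max(s,\log|\Omega|)$. Then $\Delta_t\le L/t$ by induction. Indeed, $\Delta_1\le L$, and $\Delta_{t+1}>L/(t+1)$ would imply $\Delta_t>L(t+3)/(t+1)^2\ge L/t$. By Cauchy–Schwarz,

$$\sum_{j=t}^{2t-1}\sigma_j\le\sqrt{2st\Delta_t}\le\sqrt{2sL}.$$

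Since $q[B](z_B)\ge1/N$, a fit of length $\ell$ lowers the logarithm of the probability of $z$ by at most $N\ell$. Also, $q_1(z)\ge|\Omega|^{-1}N^{-s}$. Summing over dyadic intervals gives

$$\log\frac1{q_t(z)}\le\log|\Omega|+s\log N+N\sqrt{2sL}\,\lceil\log_2t\rceil .$$

As $|\Omega|\le N^{|X|}$, this proves (ii).

*Proof of (iii).* In cycle $t\ge2$, the fit to $q[B_0]$ makes the current distribution equal to $h$ on $G\setminus\{z\}$. At that moment $\Gamma\le4\delta$, by (1). A subsequent fit of $f$ to $q[B]$ increases $\Gamma$ by

$$\sum_{x\in G\setminus\{z\}}p_*(x)\log\frac{f[B](x_B)}{q[B](x_B)}\le\frac1{1-\delta}-(1-p_*(z))\le2\delta+\frac1M .$$

Here we used $\log y\le y-1$ and $p_*\le q/(1-\delta)$ on $G\setminus\{z\}$. The right-hand side is at most $4\delta$ for large $N$, and at most $s-1$ fits remain in the cycle. □

### 4.3. Binary variables and small nodes

In the next theorem the schemes grow with $N$, but the state spaces of the nodes of the junction tree stay bounded.

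**Theorem 4.5.** There is an absolute constant $w$ with the following property. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $N$, there is an instance of size $N$ on $O(N)$ binary variables for which:

(i) $\mathbf A$ consists of singletons, and $\mathbf A\cup\mathbf B$ has an acyclic cover with edges of size at most $w$ and with a path as a junction tree;

(ii) if $1\le t\le2^{2^{cN}}$ and $\rho_Q(q_t)\le N^{-2}$, then every $t$-output $r$ has $d(r,p)\ge1-\varepsilon$.

*Proof.* We encode the instance of Theorem 4.2. In each of the two telescopes, give $F_{i,j}$ *level* $i$, give $F_0$ level $1$, and give $F_\infty$ the last level of that telescope. A state of $R_m$ or $G$ has the level of its face, and $x^\circ$ has level $1$. Then:

- the level of a state of $W$ is a function of its value of $a$;
- each level contains at most $73$ states;
- each value occurs in one level or in two consecutive levels;
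- the values of $z,z_1,z_2,z_3$ occur in level $1$ only.

Introduce a binary *indicator* for each value of each of $a,b,c$. For $2\le i\le m$, introduce a *marker* $\tau_i$ that equals $1$ when the level is at least $i$. Let $V_i(a)$, $V_i(b)$ and $V_i(c)$ consist of the indicators of those values of the respective variable that occur in level $i$. Add $\tau_i$ and $\tau_{i+1}$, when they exist, to $V_i(a)$.

The edges of $\mathbf B$ are

$$V_i(a)\cup V_i(b),\qquad V_i(b)\cup V_i(c),\qquad V_i(a)\cup V_i(c)\qquad(1\le i\le m).$$

Let $Q$ consist of the marginals of the encoded $\bar q$ on these edges, and let $P$ consist of the one-variable marginals of the encoded $p_0$. The sets $C_i=V_i(a)\cup V_i(b)\cup V_i(c)$ have bounded size, and each binary variable belongs to one of them or to two consecutive ones. This proves (i).

We next show that $J(Q)$ is the encoding of $W$. It contains that encoding, because the variables in each edge are functions of two of $a,b,c$.

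Conversely, let $x\in J(Q)$. On each edge, $x$ agrees with an encoded state of $W$, which we call a *witness*. The markers of $x$ are therefore nonincreasing and specify a level $\ell$. A witness for an edge containing $V_i(a)$ has level less than, equal to or greater than $i$ according as $\ell$ does.

Suppose that a value does not occur in level $\ell$, and let $i$ be the nearest level in which it occurs. Take an edge containing $V_i(a)$ and the indicator of this value. Its witness lies strictly on the side of $i$ that contains $\ell$, where the value does not occur. So the indicator is $0$ in $x$.

The witnesses for the two edges containing $V_\ell(a)$ now show that $x$ encodes a triple whose restrictions to $ab$ and $ac$ occur in $W$. The witness for $V_\ell(b)\cup V_\ell(c)$ shows the same for $bc$. Hence the triple belongs to $W$.

Each edge partitions $W$ into *cells*, according to the restrictions of the states to that edge. Every cell is a union of lines. Every line is itself a cell, for an edge at the level of any of its states. So $Q$ has the same extensions as before. Likewise, $P$ has the same extensions supported in $W$. Thus $q$ and $p$ are unchanged, and $p(G^+)=o(1)$.

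After the first cycle, $q_1(z)\ge|\Omega|^{-1}N^{-3m}$, so $\log\beta(q_1)\le O(N\log N)$. A fit at a level greater than $1$ multiplies the probabilities of $z,z_1,z_2,z_3$ by a common factor. For a fit at level $1$, the cells of these four states are their lines, and the argument of Lemma 4.1 applies. Hence $\beta(q_t)\le\beta(q_1)+3t$.

If $\rho_Q(q_t)\le N^{-2}\le\delta/N$, every line has at least $1-\delta$ times its prescribed mass. Therefore $q_t\ge(1-\delta)h$ on $G\setminus\{z\}$, and

$$q_t(z)\ge\frac{1-\delta}{N(1+\beta(q_t))}.$$

For $t\le T$, this gives $\Gamma(q_t)\le4\delta$ and $\log(1/q_t(z))=o(M)$. The proof ends as that of Theorem 4.2. □

By Lemma 2.3, for large $N$ the hypotheses of (ii) hold at the first cycle that reaches any tolerance $\eta$ with $2^{-2^{cN}/3}\le\eta\le N^{-2}$.

## 5. THE UPPER BOUND

In this section $\mathbf A$ and $\mathbf B$ are arbitrary hypergraphs on $X$, each with at most $s$ edges, and $(P,Q)$ is an instance of size $N$. Put

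$$K=(sN+1)s^{sN/2},\qquad\mu=|\Omega|^{-NK}.$$

Let $\Lambda$ be the $0/1$ matrix that maps a function on $J(P)$ to its marginals, with one row for each positive entry of $P$. It has at most $sN$ rows and at most $s$ ones in each column. By Hadamard's inequality, all minors of $(\Lambda,-I)$ have absolute value at most $s^{sN/2}$.

A *circuit* of a matrix is a nonzero kernel vector of minimal support. Every kernel vector $y$ is a sum of circuits *conformal* to it, which means that their nonzero entries have the signs of the corresponding entries of $y$ [16]. By Cramer's rule, a circuit $g$ of $\Lambda$ or of $(\Lambda,-I)$ satisfies

$$\|g\|\le K|g_j|\quad\text{whenever }g_j\ne0. \tag{2}$$

The same statements hold for $Q$. The first lemma uses a standard proximity argument of separable convex programming (cf. [13]).

**Lemma 5.1.** Let $p'$ be the $f$-MCE extension of $P$, and let $r$ be obtained from $f$ by at least one cycle for $P$. Then $\|r-p'\|\le K\rho_P(r)$. The same holds with $Q$ in place of $P$.

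*Proof.* The ratio $r/f$ on $\operatorname{supp}f$ is a product of nonnegative functions of the restrictions $x_A$. So every $e$ that is dominated by $f$ and has the marginals of $r$ satisfies $\mathcal D(e:f)=\mathcal D(e:r)+\mathcal D(r:f)\ge\mathcal D(r:f)$.

Decompose $(r-p',\Lambda(r-p'))$ into conformal circuits of $(\Lambda,-I)$. Write $r-p'=u+w$, where $u$ comes from the circuits whose second component is zero. By (2) and conformality, $\|w\|\le K\rho_P(r)$.

Both $p'+u$ and $r-u$ lie coordinatewise between $p'$ and $r$. Convexity in each coordinate gives

$$\mathcal D(p'+u:f)+\mathcal D(r-u:f)\le\mathcal D(p':f)+\mathcal D(r:f).$$

Since $r-u$ has the marginals of $r$, it follows that $\mathcal D(p'+u:f)\le\mathcal D(p':f)$. Uniqueness of $p'$ gives $u=0$. □

**Lemma 5.2.** Every positive value of $q$ is at least $\mu$.

*Proof.* If $q(x)>0$, some vertex $e$ of the polytope of extensions of $Q$ has $e(x)>0$. By Cramer's rule, $e(x)\ge1/(NK)$. Fact 2.1 with the uniform prior gives $\sum_y e(y)\log(1/q(y))\le\mathcal H(q)\le\log|\Omega|$. Hence $\log(1/q(x))\le NK\log|\Omega|$. □

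**Lemma 5.3.** Let $0<\zeta\le1/2$, and let $q'$ be a distribution with $\|q'-q\|\le\zeta\mu$. Then the $q'$-MCE extension $p'$ of $P$ satisfies

$$d(p',p)\le2\zeta+\frac{6|\Omega|}{\mu}\,\zeta^{2/K}.$$

*Proof.* By Lemma 5.2, $q'$ dominates $q$, so $p'$ exists. Let $Z=\Omega\setminus\operatorname{supp}q$. Decompose $p'-p$ into conformal circuits of $\Lambda$. Let $u$ be the sum of those that vanish on $Z$, and let $w$ be the sum of the others. All these circuits are nonnegative on $Z$, so (2) gives $w(Z)\ge\|w\|/K$.

The distributions $p+u$ and $p'-u$ are extensions of $P$, dominated by $q$ and $q'$ respectively. Fact 2.1 and Pinsker's inequality give

$$\mathcal D(p+u:q)-\mathcal D(p:q)\ge\tfrac12\|u\|^2,\qquad\mathcal D(p'-u:q')-\mathcal D(p':q')\ge0 .$$

By concavity in each coordinate, $\mathcal H(p+u)+\mathcal H(p'-u)\ge\mathcal H(p)+\mathcal H(p')$. Adding the two displayed inequalities, we obtain

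$$\tfrac12\|u\|^2\le\sum_{x\notin Z}u(x)\log\frac{q'(x)}{q(x)}\le2\zeta\|u\| .$$

Thus $\|u\|\le4\zeta$.

Put $\omega=\|w\|/2$, and suppose that $\omega>0$. As $p'-w=p+u$ is an extension, the optimality of $p'$ gives

$$\sum_{w(x)\ne0}w(x)\log\frac1{q'(x)}\le\mathcal H(p')-\mathcal H(p'-w).$$

We have $q'\le\zeta$ on $Z$, and $q'\ge\mu/2$ wherever $w<0$. So the left-hand side is at least $(2\omega/K)\log(1/\zeta)-\omega\log(2/\mu)$.

The function $-y\log y$ is subadditive and has derivative at least $-1$ on $(0,1]$. So the right-hand side is at most

$$\sum_{w(x)>0}w(x)\log\frac1{w(x)}+\omega\le\omega\log\frac{|\Omega|}{\omega}+\omega .$$

Comparing the two estimates gives $\omega\le(6|\Omega|/\mu)\zeta^{2/K}$. Finally, $d(p',p)\le\|u\|/2+\omega$. □

**Theorem 5.4.** Fix $\mathbf A$, $\mathbf B$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for every instance of size $N$ and every $t\ge2^{2^{CN}}$:

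(i) the $q_t$-MCE extension of $P$ is within distance $\varepsilon/2$ of $p$;

(ii) the second stage, stopped at the first cycle with residual at most $\varepsilon/K$, takes at most $2^{CN}$ cycles and returns a distribution within distance $\varepsilon$ of $p$.

*Proof.* Put

$$\zeta=\Big(\frac{\varepsilon\mu}{24|\Omega|}\Big)^{K/2},\qquad\eta=\frac{\mu}{K}\Big(\frac{\zeta\mu}{2}\Big)^2 .$$

Since $|\Omega|\le N^{|X|}$, the numbers $K$, $\log(1/\mu)$ and $\log(1/\eta)$ are all at most $2^{O(N)}$. By Lemma 2.3, $\rho_Q(q_j)\le\eta$ for some $j\le2^{2^{O(N)}}$.

Lemmas 5.1 and 5.2 then give $q_j\ge(1-(\zeta\mu/2)^2)q$, and so $\mathcal D(q:q_j)\le(\zeta\mu)^2/2$. By Fact 2.2 and Pinsker's inequality, $\|q_t-q\|\le\zeta\mu$ for all $t\ge j$. Lemma 5.3 now gives (i).

For such $t$ we have $\mathcal D(p:q_t)\le\log(2/\mu)$. By Lemma 2.3, the second stage reaches residual $\varepsilon/K$ within $2^{O(N)}$ cycles. By Lemma 5.1, its result is within distance $\varepsilon/2$ of the $q_t$-MCE extension. This proves (ii). □

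The *$\varepsilon$-settling time* of a run of the first stage is the least $t_0\ge1$ such that the $q_t$-MCE extension of $P$ is within distance $\varepsilon$ of $p$ for all $t\ge t_0$.

**Corollary 5.5.** Fix a hypergraph $\mathbf B$ on $X$ and $\varepsilon\in(0,1)$, and let $\mathbf A$ consist of the singletons of $X$. If $\mathbf B$ is acyclic and is fitted in a running-intersection ordering, the $\varepsilon$-settling time is $1$. If $\mathbf B$ is cyclic, the largest $\varepsilon$-settling time over instances of size $N$ is $2^{2^{\Theta(N)}}$, whatever orders are used in the cycles.

*Proof.* In the acyclic case one such cycle produces $q$ exactly [10]. In the cyclic case, apply Theorem 5.4, and apply Theorem 4.4 with $(1-\varepsilon)/2$ in place of $\varepsilon$. □

## 6. CONCLUSIONS

Tree computation makes each cycle of the two-stage procedure cheap, but the number of cycles can be doubly exponential even when the nodes have bounded size. For fixed schemes the doubly exponential bound is sharp, and it arises only in the first stage. The second stage needs at most singly exponentially many cycles once it has a sufficiently accurate prior. Since the instances of Theorem 4.2 are regular, finding the supports in advance deletes no state that the first cycle does not delete already.

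Two questions remain open. Our tables contain zero entries, and we do not know whether the lower bound holds when all given tables are strictly positive. Also, Corollary 5.5 treats one-variable marginals in $P$; for general $\mathbf A$, it remains to determine which pairs $(\mathbf A,\mathbf B)$ have doubly exponential settling time.
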